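# Orientation cones of continuous functions and $P_0$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous complementarity problem is solvable if, for some $d>0$, its function has no $d$-orientation sequence. We ask how this test depends on $d$, and study the cone of those $d$ for which such a sequence exists. In dimension $n\ge3$ the cones that occur are exactly the $F_{\sigma\delta}$ cones in the open orthant, even when the solution is unique. For a $P_0$-mapping with a nonempty bounded solution set, the cone is relatively closed, and each of its vectors has a coordinate that can be lowered toward zero without leaving the cone. With a bound on that coordinate, this property characterizes the cones of such mappings that are bounded below on the orthant. For affine functions with rational data, deciding whether some $d$ passes the test is $\Sigma_2^p$-complete, even if the matrix is $P_0$ and the unique solution is given.

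*Keywords:* Complementarity problems; $d$-orientation sequence; $P_0$-mapping; Covering vector; Polynomial hierarchy

## 1. Introduction

Given a continuous function $f:\mathbb R^n\to\mathbb R^n$, the complementarity problem (CP) asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^{\mathrm T}f(x)=0. \tag{1}$$

Zhao [19] introduced $d$-orientation sequences and proved that, for every fixed $d>0$, either (1) is solvable or $f$ has such a sequence. This alternative is close to the basic theorem of Eaves [5] and parallels the one for exceptional families of Isac et al. [9]. Zhao showed that no such sequence exists for solvable pseudo-monotone problems, for strictly feasible $P_*$ problems, or under several coercivity conditions. Further alternatives and existence theorems are given in [13,20,21].

Each of the conditions in [19] excludes the sequences for all $d$ at once, although one $d$ is enough for solvability. It is therefore natural to ask which vectors $d$ work for a given $f$, and how hard it is to tell whether any does. For affine $f$ the sequences correspond to secondary rays of Lemke's system, which are known to depend on the covering vector $d$ [1,4]. To our knowledge, neither the possible forms of this dependence nor the complexity of the decision problem has been determined.

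In this paper we study both questions, with emphasis on $P_0$-mappings whose solution set is nonempty and bounded. The older notions behave simply on this class. Exceptional families do not occur (cf. [7] and Remark 3.2), and for a $P_0$-matrix Karamardian's $d$-regularity [10] does not depend on $d$ [2]. We show that $d$-orientation sequences behave quite differently. In particular, solvability of a linear CP is NP-complete [3], also for $P_0$-matrices [12], and many standard matrix classes are co-NP-complete to recognize [18]. The existence of a suitable $d$ turns out to be complete for the second level of the polynomial hierarchy.

In Section 2 we define the orientation cone. We determine all such cones for $n\ge3$, and all those of problems with nonempty bounded solution sets for $n=2$. In Section 3 we prove a structure theorem for $P_0$-mappings with nonempty bounded solution sets, and show that it is exact for mappings bounded below on the orthant. Section 4 contains the completeness theorem and a consequence for Lemke's method.

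## 2. Orientation cones of continuous functions

Throughout, $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, $e_i$ is the $i$th unit vector, and $t^+=\max(t,0)$. Minima and positive parts of vectors are taken componentwise. A *cone* is a possibly empty set invariant under multiplication by positive scalars. We write $S_f(p)$, or $S(p)$, for the solution set of the CP with function $f+p$, where $p\in\mathbb R^n$.

**Definition 2.1.** For $d>0$, a *$d$-orientation sequence* of $f$ [19] is a sequence $x^k\in S(\mu_kd)$ with $\mu_k>0$ and $\|x^k\|\to\infty$. The *orientation cone* of $f$ is

$$O(f)=\{d\in\mathbb R^n_{++}: f\text{ has a }d\text{-orientation sequence}\}.$$

In this notation, Theorem 2.1 of [19] states that for continuous $f$,

$$S(0)=\emptyset\quad\Longrightarrow\quad O(f)=\mathbb R^n_{++}. \tag{2}$$

Let $\Delta=\{d\ge0:e^{\mathrm T}d=1\}$. A set is $F_{\sigma\delta}$ if it is a countable intersection of countable unions of closed sets. We first construct functions from paths in $\Delta$.

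**Lemma 2.1.** *Let $\gamma_j:[0,1]\to\Delta$, $j\ge1$, be continuous paths such that each $\gamma_j(0)$ has a zero coordinate. There is a bounded continuous $f$ with $S(0)=\{0\}$ such that a positive $d\in\Delta$ belongs to $O(f)$ if and only if it lies on infinitely many of the paths.*

**Proof.** Put $g_j(t)=(1-t)e-t\gamma_j(0)$ for $0\le t\le1$, and $g_j(t)=-\gamma_j(t-1)$ for $1\le t\le2$. On the disjoint cubes $\|x-5je\|\le2$ define

$$f(x)=g_j(2-\|x-5je\|),$$

and put $f=e$ elsewhere. Then $f$ is bounded and continuous, and $0\in S(0)$.

Let $d\in\Delta$ be positive, $\mu\ge0$, and $0\ne x\in S(\mu d)$. Then $x$ lies in one of the cubes, say the $j$th. Hence $x>0$ and $f(x)=-\mu d$. Since $g_j(t)$ has a positive coordinate for $t<1$, we get $\mu=1$, and $d$ lies on $\gamma_j$. Conversely, if $d$ lies on $\gamma_j$, the $j$th cube contains a point of $S(d)$. Both assertions follow. □

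**Lemma 2.2.** *Let $n\ge3$, and let $E$ be a nonempty $F_{\sigma\delta}$ set of positive vectors in $\Delta$. There is a sequence of paths in $\Delta$, all starting at $e_1$, such that a positive vector lies on infinitely many of them if and only if it belongs to $E$.*

**Proof.** The first step is a classical representation of $E$ as an upper limit of compact sets. Write $E=\bigcap_kE_k$, where the $E_k\subset\Delta$ are $\sigma$-compact and decreasing. Write $E_k$ as an increasing union of nonempty compact sets $F_j$. Then $E_k$ is the union of $F_1$ and the compact sets

$$\{a\in F_j:2^{-i}\le\operatorname{dist}(a,F_{j-1})\le2^{1-i}\},\qquad j\ge2,\ i\in\mathbb Z,$$

and no point lies in more than two of these. List the nonempty sets so obtained, over all $k$ and with repetitions, as $C_1,C_2,\dots$. A point belongs to infinitely many $C_j$ exactly when it belongs to $E$.

Every nonempty compact metric space is a continuous image of the Cantor set [11]. So there is a continuous map $\gamma_j$ on the Cantor set in $[0,1]$ that sends its left half to $e_1$ and its right half onto $C_j$. We extend these maps across the gaps, treating all pairs consisting of an index $j$ and a gap in a single sequence.

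Suppose the $\nu$th pair consists of $j$ and $(s,t)$. Put $a=\gamma_j(s)$ and $b=\gamma_j(t)$. We choose $c\in\Delta\setminus\{a,b\}$ with $\|c-a\|\le t-s$, and let $\gamma_j$ traverse $[a,c]$ and then $[c,b]$ on $[s,t]$. The diameter of this arc tends to zero with $t-s$, so the extended $\gamma_j$ is continuous.

Let $X$ be the finite set of points lying on two distinct lines used at earlier steps. Since $\dim\Delta\ge2$, we can choose $c$ off all earlier lines, and off every line joining $a$ or $b$ to a different point of $X$. The lines $ac$ and $bc$ are then new, and

$$\Gamma_\nu=([a,c]\cup[c,b])\setminus\{a,b\}$$

misses $X$. Thus no point lies in three of the sets $\Gamma_\nu$. Hence a point other than $e_1$ lies on infinitely many $\gamma_j$ exactly when it lies in infinitely many $C_j$. □

**Theorem 2.1.** *Let $n\ge3$ and let $E\subset\mathbb R^n_{++}$ be a cone. The following are equivalent:*

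(a) *$E=O(f)$ for some continuous $f$;*

(b) *$E=O(f)$ for some bounded continuous $f$ for which* (1) *has exactly one solution;*

(c) *$E$ is an $F_{\sigma\delta}$ set.*

**Proof.** For each $k$, the set

$$\{(x,\mu,d):\|x\|\ge k,\ \mu>0,\ d>0,\ x\in S(\mu d)\}$$

is the intersection of a closed set and an open set, so it is $\sigma$-compact. Its projection to the $d$-space is also $\sigma$-compact, and $O(f)$ is the intersection of these projections. Thus (a) implies (c).

Lemmas 2.1 and 2.2, applied to $E\cap\Delta$, show that (c) implies (b); if $E$ is empty, take $f=e$. Clearly (b) implies (a). □

For example, when $n\ge3$ the test may succeed only for the multiples of rational vectors, or fail only for them. In the plane the answer is different.

**Theorem 2.2.** *A cone $E\subset\mathbb R^2_{++}$ is the orientation cone of a continuous function with $S(0)$ nonempty and bounded if and only if $\mathbb R^2_{++}\setminus E$ is convex.*

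**Proof.** Put $p(z)=z^+-z-f(z^+)$. Then $x\in S(p)$ exactly when $x=z^+$ and $p=p(z)$ for some $z$.

Let $d',d''\notin O(f)$ be nonparallel positive vectors, and let $Q$ be the closed convex cone they span. Since $S(0)$ is bounded, there is $R>0$ such that $p(z)\notin\partial Q$ on the connected set $W=\{z:\max(z_1,z_2)\ge R\}$. For large $t$,

$$p(R,-t)=te_2-f(R,0)\notin Q.$$

Hence $p(W)$ misses $Q$, and so $O(f)$ misses $Q$. This proves convexity.

Conversely, suppose the complement of $E$ is convex. Then $E\cap\Delta$ is a union of at most two intervals, each abutting an end of the segment $\Delta$. Each interval, with that end added, is an increasing union of compact segments starting there. Apply Lemma 2.1 to these segments, or take $f=e$ if $E$ is empty. □

## 3. $P_0$-mappings

**Definition 3.1** ([14]). A function $f$ is a *$P_0$-mapping* if for all distinct $x,y\in\mathbb R^n_+$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$. It is a *$P$-mapping* if $i$ can always be chosen to make the product positive.

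We shall use the elementary inequality

$$(x_i-y_i)(g_i(x)-h_i(y))\le0\qquad\text{for }x\in S_g(0),\ y\in S_h(0)\text{ and all }i. \tag{3}$$

It shows that the CP of a $P$-mapping has at most one solution. The next lemma is a known stability property (see Facchinei [6] and Gowda and Sznajder [8]). We prove the form we need.

**Lemma 3.1.** *Let $f$ be a continuous $P_0$-mapping. Let $U$ be a bounded open set that meets $S_f(0)$ and whose boundary does not. There is $\delta>0$ such that $\emptyset\ne S_g(0)\subset U$ for every continuous $P_0$-mapping $g$ with $\|g-f\|\le\delta$ on $\overline U$.*

**Proof.** The zeros of $\Phi_h(x)=\min(x,h(x))$ form the set $S_h(0)$. Put $3\delta=\min_{\partial U}\|\Phi_f\|$. The degree $\deg(\Phi_h,U,0)$ is the same for all continuous $h$ within $2\delta$ of $f$ on $\overline U$.

Take $x^*\in S_f(0)\cap U$, and let $h(x)=f(x)+\varepsilon(x-x^*)$ with $\varepsilon>0$ small. Every convex combination of $h(x)$ and $x-x^*$ is a $P$-mapping whose CP has the unique solution $x^*$. Since $\min(x,x-x^*)=x-x^*$, the common degree is $1$. Thus every continuous function within $2\delta$ of $f$ on $\overline U$ has a solution in $U$.

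In particular $S_g(0)\ne\emptyset$. If $y\in S_g(0)$, then $y$ is the only solution for the $P$-mapping $g(x)+\varepsilon(x-y)$. Taking $\varepsilon$ small gives $y\in U$. □

For a continuous $P_0$-mapping, put

$$\Omega=\{p:S(p)\text{ is nonempty and bounded}\}.$$

By Lemma 3.1, $\Omega$ is open and $S$ is locally bounded on $\Omega$. The lemma also shows that a nonempty compact, relatively open subset of $S(p)$ must be all of $S(p)$. In particular an isolated solution is unique, so

$$f(0)+p>0\quad\Longrightarrow\quad S(p)=\{0\}. \tag{4}$$

**Lemma 3.2.** *Let $f$ be a continuous $P_0$-mapping with $0\in\Omega$, and let $d>0$. Then $d\notin O(f)$ if and only if $\mu d\in\Omega$ for all $\mu\ge0$.*

**Proof.** If the ray lies in $\Omega$, then local boundedness and (4) bound the sets $S(\mu d)$ uniformly. Conversely, let $d\notin O(f)$ and $\mu>0$. Then $S(\mu d)$ is bounded. Also $d\notin O(f+\mu d)$, so $S(\mu d)$ is nonempty by (2). □

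Write $\sigma_i(d)=\sum_{j\ne i}d_j$. The next two theorems are the main results of this section.

**Theorem 3.1.** *Let $f$ be a continuous $P_0$-mapping with $S(0)$ nonempty and bounded. Then $E=O(f)$ is relatively closed in $\mathbb R^n_{++}$, and for every $d\in E$ there is an index $i$ such that*

$$d-te_i\in E\qquad\text{for all }0\le t<d_i. \tag{5}$$

*If $f$ is also bounded below on $\mathbb R^n_+$, there is a constant $C>0$, independent of $d$, such that $i$ can be chosen to satisfy both* (5) *and*

$$d_i\le C\sigma_i(d). \tag{6}$$

**Proof.** Let $d>0$ lie outside $E$, and choose $\mu_0>0$ with $f(0)+\mu_0d>0$. For $d'$ near $d$, the segment $[0,\mu_0d']$ lies in the open set $\Omega$, and the rest of the ray lies in $\Omega$ by (4). Lemma 3.2 shows that $E$ is relatively closed.

Now let $x^k\in S(\mu_kd)$ be a $d$-orientation sequence. By (4), the $\mu_k$ are bounded. Passing to a subsequence, assume that $\mu_k\to\mu$ and that $x_i^k\to\infty$ for some $i$. Local boundedness gives $\mu d\notin\Omega$, so $\mu>0$. We claim that

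$$\mu d-te_i\notin\Omega\qquad\text{for all }t\ge0. \tag{7}$$

Suppose this fails for some $t$, and let $U$ be a bounded open set containing $S(\mu d-te_i)$. With $\varepsilon_k=\|x^k\|^{-2}$, the $P$-mappings

$$g^k(y)=f(y)+\mu_kd-te_i+\varepsilon_k(y-x^k)$$

converge to $f+\mu d-te_i$ uniformly on $\overline U$. By Lemma 3.1, their CPs have solutions $y^k\in U$ for large $k$. Inequality (3) gives, for every $j$,

$$(x_j^k-y_j^k)(f_j(x^k)-f_j(y^k))\le-\varepsilon_k(x_j^k-y_j^k)^2-t(e_i)_j(x_i^k-y_i^k).$$

For large $k$ we have $x_i^k>y_i^k$. The right side is then negative whenever $x_j^k\ne y_j^k$, contrary to the $P_0$ property. This proves (7), and (5) follows from Lemma 3.2.

Finally, suppose $f\ge-ce$ on $\mathbb R^n_+$, with $c>0$. Choose $\eta>0$ such that $\|p\|<\eta$ implies $p\in\Omega$. Since $\mu_kd_i=-f_i(x^k)$ for large $k$, we have $\mu d_i\le c$. Taking $t=\mu d_i$ in (7) gives $\mu\sigma_i(d)\ge\eta$. Thus (6) holds with $C=c/\eta$. □

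**Theorem 3.2.** *For a cone $E\subset\mathbb R^n_{++}$ the following are equivalent:*

(a) *$E=O(f)$ for a continuous $P_0$-mapping, bounded below on $\mathbb R^n_+$, with $S(0)$ nonempty and bounded;*

(b) *$E=O(f)$ for a continuous $P$-mapping, bounded below on $\mathbb R^n_+$, for which* (1) *has exactly one solution;*

(c) *$E$ is relatively closed in $\mathbb R^n_{++}$, and there is $C>0$ such that every $d\in E$ satisfies* (5) *and* (6) *for some $i$.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Theorem 3.1. Assume (c). We construct the inverse of the function required in (b).

*Step 1: the construction.* Let $B_i$ be the set of $d\in E$ satisfying (5) and (6) with the index $i$. The $B_i$ are relatively closed cones with union $E$. Moreover, $B_i$ is preserved when the $i$th coordinate is lowered to any positive value. Put $\rho_i=3(C+2)^i$ and

$$W_i=\overline{\{p\in B_i:\sigma_i(p)=\rho_i\}}-\mathbb R_+e_i.$$

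The first set on the right is compact by (6), so $W_i$ is closed. By the properties of $B_i$,

$$W_i\cap\mathbb R^n_{++}=\{p\in B_i:\sigma_i(p)=\rho_i\}. \tag{8}$$

Let $\tau_i(p)$ be the $\ell^1$ distance from $p$ to $W_i$, infinite if $W_i$ is empty. Put $N_i=\{p:\tau_i(p)<1\}$. On $W_i$ we have $\rho_i\le\sum_jp_j^+\le(C+1)\rho_i$. Hence the $N_i$ are pairwise disjoint and lie in $\{p<ce\}$, where $c=\rho_{n+1}$. Lowering $p_i$ does not increase $\tau_i(p)$, because $W_i-\mathbb R_+e_i=W_i$.

On the open set $V=\mathbb R^n\setminus\bigcup_iW_i$ define

$$h_i(p)=\bigl(1/\tau_i(p)-1\bigr)^+,\qquad H_i(p)=c-p_i+h_i(p).$$

*Step 2: $H$ is a homeomorphism onto $\mathbb R^n$.* We claim that for distinct $p,p'\in V$,

$$(p_j-p_j')(H_j(p)-H_j(p'))<0\qquad\text{for some }j. \tag{9}$$

Suppose not. If $p_j>p'_j$, then $h_j(p)>h_j(p')$, and so $p\in N_j$. There is therefore at most one such index $j$. Likewise there is at most one $k$ with $p'_k>p_k$, and for it $p'\in N_k$.

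If both indices exist, $\min(p,p')$ is obtained from $p$ by lowering coordinate $j$, and from $p'$ by lowering coordinate $k$. It then lies in $N_j\cap N_k$, which is empty. If only $j$ exists, then $p'=p-te_j$ with $t>0$, so $h_j(p')\ge h_j(p)$, a contradiction. The case where only $k$ exists is symmetric. This proves (9), and $H$ is injective.

For each $j$, either $h_j(p)=0$, or both $h_j(p)$ and $c-p_j$ are positive. In either case $h_j(p)$ and $|c-p_j|$ are at most $|H_j(p)|$. Thus $H:V\to\mathbb R^n$ is proper, and its image is closed. The image is open by invariance of domain, so $H$ is a homeomorphism onto $\mathbb R^n$.

*Step 3: the orientation cone.* By (9), $f=-H^{-1}$ is a continuous $P$-mapping. If some $p_j\ge c$, then $p\in V$ and $H(p)=ce-p$. Hence $H(p)\ge0$ forces $p\le ce$, that is, $f\ge-ce$ on $\mathbb R^n_+$.

For $p\in V$, put $\bar p=\min(p,ce)\in V$ and $x=H(\bar p)$. Then $x\ge0$ and $f(x)+p=p-\bar p\ge0$. Also $x_j=0$ whenever $p_j>c$. Therefore

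$$S(p)=\{H(\bar p)\}\qquad(p\in V).$$

In particular $0\in V\subset\Omega$.

If $d>0$ is not in $E$, then its ray lies in $V$ by (8), and $d\notin O(f)$ by Lemma 3.2. If $d\in B_i$, the ray meets $\bigcup_jW_j$ in finitely many points, including a point $\mu^*d\in W_i$. As $\mu\downarrow\mu^*$, we eventually have $\mu d\in V\cap N_i$, and the $i$th coordinate of the solution $H(\mu d)$ tends to infinity. Thus $d\in O(f)$. □

Without the lower bound on $f$, we have proved only the necessary conditions of Theorem 3.1.

**Example 3.1.** For $n\ge2$, the cone $\mathbb R^n_{++}$ satisfies (c) with $C=1$: choose a smallest coordinate of $d$. So a uniquely solvable problem with a $P$-mapping can have a $d$-orientation sequence for every $d>0$. The cone $\{d\in\mathbb R^3_{++}:d_1\le d_2=d_3\}$ also occurs. A single ray does not occur for any $P_0$-mapping with a nonempty bounded solution set when $n\ge2$, although for $n\ge3$ it occurs in Theorem 2.1.

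**Remark 3.1.** The $P_*$-mappings of [19] show no dependence on $d$. They are defined by the inequality $(1+\gamma)\sum_jt_j^++\min_jt_j\ge0$, where $t_j=(x_j-y_j)(f_j(x)-f_j(y))$ and $\gamma\ge0$ is fixed. If $y\in S(0)$ and $x\in S(\mu d)$ with $\mu>0$, then (3) gives $t_j\le\mu d_j(y_j-x_j)$. It follows that $d_j(x_j-y_j)\le(1+\gamma)d^{\mathrm T}y$ for all $j$. So $O(f)$ is empty if (1) is solvable, and equals $\mathbb R^n_{++}$ otherwise.

**Remark 3.2.** A mapping as in Theorem 3.1 has no exceptional family, that is, no unbounded sequence of solutions $x^k$ for the functions $f(x)+\mu_kx$ with $\mu_k>0$. The argument is essentially that of [7]. Suppose $\|x^k\|\to\infty$. Lemma 3.1 keeps $\mu_k$ away from zero. Pass to a subsequence on which each coordinate is bounded or tends to infinity, and let $y^k$ be $x^k$ with the latter coordinates set to zero. For one of those coordinates the $P_0$ property gives $-\mu_kx_j^k\ge f_j(y^k)$, which is impossible for large $k$. Thus the test of [9] always succeeds on this class, while the orientation test may fail for every $d$.

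## 4. Linear $P_0$-complementarity problems

We now take $f(x)=Mx+q$ with rational data. This is a $P_0$-mapping when $M$ is a $P_0$-matrix, that is, when all principal minors of $M$ are nonnegative [4].

The class $\Sigma_2^p$ consists of the problems that have certificates of polynomial length verifiable in co-NP. The following problem is $\Sigma_2^p$-complete [17]: given a formula $\psi(y,z)$ in conjunctive normal form, is there $y\in\{0,1\}^m$ such that $\psi(y,\cdot)$ is unsatisfiable?

In our reduction the choice of $d$ selects $y$, and the parameter $\mu$ runs through the assignments of $z$. Triangular CPs have been used to encode hard problems [12] and to produce exponentially long paths [15], and we use both ideas. The additional difficulty is that $d$ perturbs every row, so it can corrupt any computation that we encode. The following block turns such corruption into an orientation sequence.

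Index the rows and columns of

$$A=\begin{pmatrix}1&1&0&0\\-1&0&1&0\\2&0&0&1\\0&1&0&0\end{pmatrix}$$

by $0,1,2,3$. Its leading principal minors are $1,1,2,1$. The principal minor on $\{1,2,3\}$ is $1$, and all the others vanish. Thus $A$ and $A^{-1}$ are $P_0$-matrices. For $p\ge0$,

$$(Ap)_2\ge0,\qquad(Ap)_3\ge0,\qquad(Ap)_0\le(Ap)_1+(Ap)_2+(Ap)_3. \tag{10}$$

Let $\Theta$ be the open cone of vectors $b$ for which

$$w\ge0,\qquad v=b+Aw\ge0,\qquad w^{\mathrm T}v=0 \tag{11}$$

has a nonempty bounded solution set.

**Lemma 4.1.**

(a) *If $b>0$, the only solution of* (11) *is $w=0$.*

(b) *If $b\ge0$ and $\min(b_1,b_2,b_3)=0$, the solution set is unbounded.*

(c) *The cone $\Theta$ contains $-A\mathbb R^4_{++}$, and also a polygonal line with integer vertices $b^1=e,b^2,\dots,b^9=-Ae$.*

**Proof.** Part (a) follows from (4). Columns $1,2,3$ of $A$ are nonnegative and have zero diagonal entries. So if $b\ge0$ and $b_j=0$ for such an index $j$, every $w=te_j$ with $t\ge0$ is a solution. This proves (b).

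For $0\le k\le4$, let $Q_k$ be the convex cone generated by $-Ae_i$ for $i<k$ and $e_i$ for $i\ge k$. Its generators are linearly independent, since the leading minors of $A$ are nonzero. Consecutive cones share three generators, which span a common facet.

Let $b$ be interior to $Q_k$, or relatively interior to its common facet with $Q_{k+1}$. The coefficients of $b$ in the generators give a solution of (11). Any nearby solution expresses $b$ in the generators of $Q_k$ or, in the second case, of $Q_k$ or $Q_{k+1}$. By linear independence it is the same solution. The solution is thus isolated, and $b\in\Theta$ by Lemma 3.1. For the vertices in (c), take the sums of the generators of the five cones and the four common facets, in order. □

Next we encode $\psi$, assuming $m\ge1$ and that no clause is empty. Let $a\in\mathbb R^{2m}$ be indexed by the literals $l$ of the $y$-variables, and let $\bar l$ be the negation of $l$. Number all the variables of $\psi$ from $1$ to $N$, and put

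$$\theta=\sum_la_l,\qquad\xi_1=4\theta-3,\qquad\xi_{j+1}=4|\xi_j|-3\quad(j<N).$$

Set $\lambda_l=\xi_j$ if $l$ is the $j$th variable, and $\lambda_l=-\xi_j$ if $l$ is its negation. Let $G(a)$ be the minimum of the numbers

$$2\theta-\tfrac12,\qquad\tfrac32-\theta,\qquad\max_{l\in C}\lambda_l,\qquad\max\{-\lambda_l,\ \tfrac12+6m(a_{\bar l}-a_l)\},$$

where $C$ runs over the clauses, and $l$ in the last expression runs over the $y$-literals. Note that $G(0)\le-\frac12$.

We call $y$ *compatible* with $d\in\mathbb R^{2m}_{++}$ if $d_l\le d_{\bar l}$ for every literal $l$ that is true under $y$. Let $d(y)$ have entries $1$ at the true literals and $2$ at the false ones.

**Lemma 4.2.**

(a) *If $y$ is compatible with $d$ and $\psi(y,\cdot)$ is satisfiable, then $G(\mu d)\ge\frac12$ for some $\mu>0$ with $\mu e^{\mathrm T}d\le1$.*

(b) *If $\psi(y,\cdot)$ is unsatisfiable, then $G(\min(\mu d(y),3e))\le0$ for all $\mu\ge0$.*

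**Proof.** (a) The map $\xi\mapsto4|\xi|-3$ sends each of $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. Given a satisfying assignment $(y,z)$, we can therefore work backward from $\xi_N$ to find $\theta\in[\frac12,1]$ such that $\lambda_l\ge\frac12$ for all true literals. At $\mu=\theta/e^{\mathrm T}d$, every number in the definition of $G$ is at least $\frac12$.

(b) Suppose $G(a)>0$ at $a=\min(\mu d(y),3e)$. Then $\frac14<\theta<\frac32$, so $a=\mu d(y)$ and $\mu=\theta/(3m)>1/(12m)$. For a literal $l$ that is false under $y$,

$$\tfrac12+6m(a_{\bar l}-a_l)=\tfrac12-6m\mu<0,$$

and hence $\lambda_l<0$. The signs of the $\xi_j$, with zeros resolved arbitrarily, thus define an assignment extending $y$. Every clause contains a literal with $\lambda_l>0$, so this assignment satisfies $\psi$, a contradiction. □

We compute $G$ by a sequence of operations

$$u_j=\ell_j(a,u_1,\dots,u_{j-1})^+\quad(1\le j\le J),\qquad\text{with output }\ell_0(a,u), \tag{12}$$

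where the $\ell_j$ are affine. This is possible because $|s|=2s^+-s$, $\max(s,t)=s+(t-s)^+$ and $\min(s,t)=s-(s-t)^+$. The number $J$ is linear in the length of $\psi$. The coefficients are integers and the constant terms are multiples of $\frac12$, all of polynomial bit length.

We make two adjustments. Let $\eta\le\frac12$ be a power of $2$. First, for $j=1,\dots,J$ in turn, add $\eta$ to $\ell_j$ if its value at $a=0$ is zero. For a suitably small $\eta$ of polynomial bit length, this changes the output by at most $\frac1{10}$ everywhere. The values of $\ell_1,\dots,\ell_J$ at $a=0$ are now nonzero multiples of $\eta$.

Second, whenever such a value is negative, replace $\ell_j$ by $-\ell_j$ and substitute the identity $t^+=t+(-t)^+$ in the later forms. This preserves the output and keeps the bit lengths polynomial. We may thus assume that

$$|\ell_0-G|\le\tfrac1{10}\ \text{ for all }a,\qquad\ell_j\ge\eta\ \text{ at }a=0\quad(1\le j\le J). \tag{13}$$

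Consider also the perturbed operations $u_j=(\ell_j-\pi_j)^+$. From the coefficients we can compute an integer $L\ge1$, of polynomial bit length, such that $\ell_0$ and all $\ell_j-\pi_j$ are $L$-Lipschitz functions of $(a,\pi)$ in the $\ell^1$ norm.

**Lemma 4.3.** *From $\psi$ one can construct in polynomial time a function $f(x)=Mx+q$ with the following properties. The matrix $M$ is a rational $P_0$-matrix of order linear in the length of $\psi$, and $d^s$ denotes the first $2m$ coordinates of $d$.*

(a) *Problem* (1) *has exactly one solution, which is computable in polynomial time.*

(b) *Let $d>0$, and suppose $\psi(y,\cdot)$ is satisfiable for some $y$ compatible with $d^s$. Then for every sufficiently small vector $p$ there is $\mu>0$ such that $S(p+\mu d)$ is unbounded. In particular $d\in O(f)$.*

(c) *If $\psi(y,\cdot)$ is unsatisfiable, there is a positive $d\notin O(f)$ with $d^s=d(y)$.*

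**Proof.** Let $T:\mathbb R\to\mathbb R^4$ vanish for $\theta\le2$, take the value $b^j$ at $2+j/9$ for $1\le j\le9$, be affine between these points, and be constant for $\theta\ge3$. There are fixed rational vectors $c^j$ with

$$T(\theta)=\sum_{j=0}^9(\theta-2-j/9)^+c^j.$$

The variables are $x=(s,u,r,v)\in\mathbb R^{2m}\times\mathbb R^J\times\mathbb R^{10}\times\mathbb R^4$. Put $a=3e-s$, $\theta=e^{\mathrm T}a$ and $K=11L^2/\eta$. Define an affine function $\beta$ of $(s,u)$ by

$$\beta_1=1,\qquad\beta_2=1-K\sum_{j=1}^J(\ell_j-u_j),\qquad\beta_3=1-4\ell_0,\qquad\beta_0=1+\beta_1+\beta_2+\beta_3.$$

Fix a rational $\rho>0$ such that the $\rho$-neighborhood of the polygonal line of Lemma 4.1 lies in $\Theta$, and that of $b^9$ lies in $-A\mathbb R^4_{++}$. Compute an integer $\Lambda$, of polynomial bit length, such that $\|\beta\|<\rho\Lambda$ whenever $a\in[0,3]^{2m}$ and $u$ is given by (12). The four blocks of $f$ are

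$$f^s=s-3e,\qquad f^u_j=u_j-\ell_j,\qquad f^r_j=r_j-(\theta-2-j/9),$$

$$f^v=A^{-1}\Bigl(v-\beta-\Lambda\sum_jr_jc^j\Bigr).$$

The matrix $M$ is block lower triangular. Its first three diagonal blocks are unit lower triangular and the last is $A^{-1}$, so $M$ is a $P_0$-matrix.

For any $p=(p^s,p^u,p^r,p^v)$, the first three blocks of the CP for $f+p$ have the unique solution given by

$$a=\min(p^s,3e),\qquad u_j=(\ell_j-p^u_j)^+,\qquad r_j=(\theta-2-j/9-p^r_j)^+.$$

With $w=f^v+p^v$, the last block becomes (11) with

$$b=b(p)=\beta+\Lambda\sum_jr_jc^j-Ap^v. \tag{14}$$

The function $b(p)$ is Lipschitz. Since $A$ is invertible, $p\in\Omega$ exactly when $b(p)\in\Theta$.

(a) At $p=0$ we have $a=0$ and $r=0$. By (13), $u_j=\ell_j$ for all $j\ge1$ and $\ell_0<0$. Hence $b(0)>0$, and Lemma 4.1(a) gives the unique solution $v=b(0)$.

(b) Put $D=e^{\mathrm T}d^s$ and $D'=e^{\mathrm T}d^u$. For $0\le\mu\le1/D$ we have $a=\mu d^s$ and $r=0$. By (10), the vector $b=b(\mu d)$ then satisfies

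$$b_0\ge1+b_1+b_2+b_3,\qquad b_2\le\beta_2,\qquad b_3\le\beta_3. \tag{15}$$

We show that $b_2$ or $b_3$ is negative somewhere on this interval.

Suppose first that $D'\le D/(10L)$, and take $\mu$ from Lemma 4.2(a). The perturbation $\pi=\mu d^u$ has $\ell^1$ norm at most $1/(10L)$. Hence $\ell_0\ge\frac12-\frac1{10}-\frac1{10}$, which gives $b_3<0$.

Suppose instead that $D'>D/(10L)$, and take $\mu=\eta/(L(D+D'))$. Then $(a,\pi)$ has $\ell^1$ norm $\eta/L$, so (13) gives $\ell_j-\pi_j\ge0$ for all $j\ge1$. Therefore

$$\sum_j(\ell_j-u_j)=\mu D'>\frac{\eta}{L(10L+1)}\ge\frac1K,$$

which gives $b_2<0$.

Now let $p$ be small. By continuity, $b(p+\mu d)$ is positive at $\mu=0$, satisfies $b_0>b_1+b_2+b_3$ on $[0,1/D]$, and has $\min(b_1,b_2,b_3)<0$ at some point of that interval. At the first zero of this minimum we have $b\ge0$, and Lemma 4.1(b) applies.

(c) Put $b^\circ(\mu)=b(\mu d(y),0,0,0)=\beta+\Lambda T(\theta)$. Here $\ell_j\le u_j$ for $j\ge1$, and $\ell_0\le\frac1{10}$ by Lemma 4.2(b). Thus $\beta>0$.

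If $\theta\le2+\frac19$, then $T(\theta)\ge0$ and so $b^\circ>0$. For larger $\theta$, the vector $b^\circ/\Lambda$ is within $\rho$ of the polygonal line. Hence $b^\circ(\mu)\in\Theta$ for all $\mu\ge0$. For $\mu\ge3$ we have $a=3e$, and $b^\circ(\mu)=-Ap^\circ$ for a fixed $p^\circ>0$.

Take $d=(d(y),\varepsilon^2e,\varepsilon^2e,\varepsilon e)$. By (14),

$$b(\mu d)=b^\circ(\mu)-\mu\varepsilon Ae+R,\qquad\|R\|\le C_1\mu\varepsilon^2,$$

where $C_1$ is independent of $\mu$ and $\varepsilon$. For small $\varepsilon>0$, compactness gives $b(\mu d)\in\Theta$ for $0\le\mu\le3$. For small $\varepsilon$ and all $\mu\ge3$,

$$-A^{-1}b(\mu d)=p^\circ+\mu\varepsilon e-A^{-1}R>0,$$

so again $b(\mu d)\in\Theta$. By Lemma 3.2, $d\notin O(f)$. □

We can now prove the main result of this section.

**Theorem 4.1.** *Given rational $M$ and $q$, deciding whether there is $d>0$ such that $Mx+q$ has no $d$-orientation sequence is $\Sigma_2^p$-complete. It remains $\Sigma_2^p$-hard when $M$ is a $P_0$-matrix and the CP has a unique solution, supplied with the input.*

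**Proof.** Every positive $d^s$ is compatible with some $y$. By Lemma 4.3, $O(f)\ne\mathbb R^n_{++}$ if and only if $\psi(y,\cdot)$ is unsatisfiable for some $y$. This proves hardness.

For membership, let $M$ and $q$ be arbitrary. For $\alpha\subset\{1,\dots,n\}$ consider the system

$$x\ge0,\qquad w=Mx+q+\mu d\ge0,\qquad x_i=0\ (i\notin\alpha),\qquad w_i=0\ (i\in\alpha).$$

We have $d\in O(f)$ exactly when, for some $\alpha$, the solutions with $\mu>0$ have unbounded $x$. Equivalently, this system has a solution with $\mu>0$, and the system with $q$ replaced by $0$ has a solution with $\mu\ge0$ and $e^{\mathrm T}x>0$. For rational $d$, membership in $O(f)$ is therefore in NP.

Treat the case $\mu=0$ separately, and otherwise divide by $\mu$. The two conditions become systems of weak and strict linear inequalities in $d$ and auxiliary unknowns. Eliminate the latter by Motzkin's transposition theorem, using extreme multipliers. This expresses $O(f)$ as a finite Boolean combination of linear inequalities in $d$, each of polynomial bit length.

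A consistent system of such weak and strict inequalities has a rational solution of polynomial bit length, however many inequalities it contains [16, Chapter 10]. So if $\mathbb R^n_{++}\setminus O(f)$ is nonempty, it contains such a vector $d$. This is a certificate verifiable in co-NP. □

**Corollary 4.1.** *There are uniquely solvable linear CPs with $P_0$-matrices, of order $n$ linear in $m$, for which $\mathbb R^n_{++}\setminus O(f)$ has at least $2^{m-1}$ connected components.*

**Proof.** Using the $z$-variables for partial sums modulo $2$, take a formula of length linear in $m$ such that $\psi(y,\cdot)$ is satisfiable exactly when $y$ has odd parity. Let $d>0$ lie outside $O(f)$. By Lemma 4.3(b), every $y$ compatible with $d^s$ has even parity. A tie $d^s_l=d^s_{\bar l}$ would allow both parities, so the compatible $y$ is unique and locally constant in $d$. By Lemma 4.3(c), every even $y$ occurs. □

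For a fixed covering vector $d>0$, the *lexicographic Lemke method* makes the pivots of Lemke's method for $q+p$, where $p=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and $\varepsilon>0$ is sufficiently small. The perturbed system is nondegenerate. Its pairs $(x,\mu)$ with $\mu\ge0$ and $x\in S(p+\mu d)$ form finitely many disjoint polygonal curves, each a closed set. The method follows the curve containing the primary ray, on which $x=0$ and $\mu$ is large. It succeeds if that curve ends at $\mu=0$, and otherwise it ends on another ray [4, Chapter 4].

**Corollary 4.2.** *Given a rational linear CP with a $P_0$-matrix, together with its unique solution, it is $\Sigma_2^p$-hard to decide whether the lexicographic Lemke method succeeds for some covering vector $d>0$.*

**Proof.** Let $d$ be as in Lemma 4.3(c). For small $p$, the ray $\{p+\mu d:\mu\ge0\}$ lies in $\Omega$, by openness and (4). The sets $S(p+\mu d)$ are uniformly bounded and equal $\{0\}$ for large $\mu$. So there is no ray other than the primary one, and the method succeeds.

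Conversely, suppose the method succeeds for some $d$. For each $\mu>0$, its curve meets $S(p+\mu d)$ in a nonempty compact, relatively open subset. By Lemma 3.1 this subset is all of $S(p+\mu d)$, which is therefore bounded. Lemma 4.3(b) now shows that $\psi(y,\cdot)$ is unsatisfiable for every $y$ compatible with $d^s$. □
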